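# Revenue Optimization against Strategic Buyers without a Discount Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated posted-price auctions with a buyer whose valuations are i.i.d. and who discounts his surplus by a factor $\gamma$. Let $H=1/(1-\gamma)$. For revenue curves with a non-degenerate maximum, Mohri and Muñoz Medina (2015) proved a regret bound in $\widetilde O(\sqrt T+T^{1/4}H)$ and asked whether its dependence on $\gamma$ can be improved. The best bound since is $\widetilde O(\sqrt T+H)$. We show that the dependence can be removed, along with all logarithmic factors. Regret $O(\sqrt T)$ is achievable against both $\epsilon$-strategic and fully strategic buyers once $T$ exceeds $H$ by a factor depending only on the curvature of the revenue curve. For $T\le H$, linear regret is unavoidable. For a much larger family of buyers, those who never do worse than by telling the truth, we show that the minimax regret is $\Theta(\sqrt T+\min\{T,H\})$.

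## 1 Introduction

An ad exchange often sells similar impressions, many times over, to a single serious bidder. Its reserve price then acts as a posted price, which it would like to learn from the bidder's responses. A bidder who knows this may turn down profitable offers to obtain lower prices later. The more patient he is, the longer he can afford to do so. Regret bounds for this problem therefore contain a term that grows with his effective horizon $H=1/(1-\gamma)$.

Mohri and Muñoz Medina (2015) considered random valuations and prices in $[0,1]$. They assumed that the revenue curve has a unique maximizer with negative second derivative, and that the seller knows a bound $\gamma_0\geq\gamma$. With $H_0=1/(1-\gamma_0)$, their Theorem 1 bounds the regret against an $\epsilon$-strategic buyer by

$$O\Big(\sqrt{T\log T}+(T/\log T)^{1/4}\,H_0\log (H_0/\epsilon)\Big).$$

A term of order $H_0$ is usually regarded as necessary, because of a lower bound of Amin et al. (2013). That bound uses buyers with a fixed valuation, who do not satisfy the assumption on the revenue curve.

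Our main result is that, under this assumption, the term disappears. We give an algorithm that uses only $T$ and $\gamma_0$ and satisfies

$$\mathrm{Reg}_T\le C\sqrt T\qquad\text{for all }\gamma\le\gamma_0,\quad 0\le\epsilon\le T^{1/3},\quad T\ge C_0H_0 .$$

The constants $C$ and $C_0$ depend only on the revenue curve, and $\epsilon=0$ is the fully strategic buyer. A buyer whose horizon is a small constant fraction of $T$ thus costs no more, in order of magnitude, than a truthful one.

The algorithm first induces the buyer to reveal his patience. It then recovers the cost of learning through a subscription that a patient buyer prefers not to cancel. We also prove matching lower bounds.

Section 2 reviews related work and Section 3 fixes the model. Section 4 analyzes a learning algorithm with regret $O(\sqrt T+H_0)$. Section 5 uses it to prove the main result, and Section 6 gives the lower bounds.

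## 2 Previous work

For truthful buyers, Kleinberg and Leighton (2003) proved bounds in $O(\sqrt{T\log T})$ and $\Omega(\sqrt T)$ under our assumption on the revenue curve. Rates without the logarithm are known for continuum-armed bandits under stronger shape conditions (Cope, 2009).

Amin et al. (2013) introduced discounting strategic buyers. The case of a fixed valuation was developed by Mohri and Muñoz Medina (2014) and Drutsa (2017), and Zuo (2026) showed that its regret is $\Theta(H)$ when menus are allowed. For random valuations, the strongest result we know is that of Haghtalab et al. (2022). They run successive elimination with delayed feedback and obtain $\widetilde O(\sqrt T+H)$ against a fully strategic buyer when $\gamma$ is known. Our bound is polynomially smaller when $H=T^{\alpha}$ with $1/2<\alpha<1$.

Section 4 borrows three ideas. Delaying the use of answers to discourage lies comes from the papers just cited. Never discarding an arm, so that errors decay from one epoch to the next, comes from Gupta et al. (2019). Tolerating larger errors on worse arms to save a logarithm is in the spirit of Auer and Ortner (2010).

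It is well known that linking sales across time can earn more than the best fixed price when the distribution is known (Jackson and Sonnenschein, 2007; Ashlagi et al., 2016; Balseiro et al., 2018). Our subscription is a simple mechanism of this kind. Agrawal et al. (2018), also with prior information, give one mechanism that earns a constant fraction of the optimum from both myopic and forward-looking buyers. Here the distribution is unknown, and the loss against a myopic buyer must be only $O(\sqrt T)$. We meet both requirements by measuring patience through a choice between early payments and later rewards, itself a standard device in economics.

## 3 Setup

### 3.1 Scenario

The seller announces an algorithm. In each round $t=1,\dots,T$, it offers a price $p_t\in[0,1]$. The buyer draws a valuation $v_t\in[0,1]$ from $\mathcal D$, independently of the past and of $p_t$, and answers $a_t\in\{0,1\}$. His surplus is $u_t=a_t(v_t-p_t)$. The *truthful* answer is $a_t=\mathbb 1_{v_t>p_t}$. The buyer knows $\mathcal D$, while the seller observes only the answers.

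Let $G(p)=\mathcal D(v>p)$, $f(p)=pG(p)$ and $\mu=\mathbb E[v]$. We assume that $\mathcal D$ belongs to the class $\mathcal Q(C_1,C_2)$ of distributions for which some $p^*\in[0,1]$ satisfies, with $f^*=f(p^*)$,

$$C_1(p-p^*)^2\le f^*-f(p)\le C_2(p-p^*)^2\qquad\text{for all }p\in[0,1].\tag{1}$$

This holds for some $C_1,C_2>0$ whenever $f$ is continuous and has a unique maximizer, at which $f''<0$. It is the form in which Mohri and Muñoz Medina (2015, Proposition 3) use their hypothesis. The strategic regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T(f^*-a_tp_t).$$

A *constant* is a positive number depending only on $C_1$ and $C_2$. The letter $C$ denotes a constant that may change from line to line.

**Lemma 1.** *There is a constant $\kappa$ such that $p^*$, $\mu$, $1-\mu$ and $\mu-f^*$ are all at least $\kappa$.*

*Proof.* Since $f(0)=f(1)=0$, (1) gives $p^*\ge f^*\ge C_1/4$ and $(1-p^*)^2\ge f^*/C_2$. We have $\mu=\int_0^1G$ and $\int_0^{p^*}G\ge f^*$. Hence

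$$\mu-f^*\ge\int_{p^*}^1f\ge\int_0^{\sqrt{f^*/C_2}}(f^*-C_2y^2)\,dy=\tfrac23f^*\sqrt{f^*/C_2}.$$

For $p\ge p^*$ we have $1-G(p)\ge1-p^*/p\ge p-p^*$. Therefore $1-\mu\ge(1-p^*)^2/2$. □

### 3.2 $\epsilon$-strategic and prudent buyers

Let $\gamma\in[0,1)$ and $H=1/(1-\gamma)$. The *state* in round $t$ consists of the past prices, valuations and answers, together with $p_t$ and $v_t$. Consider the expectation of $\sum_{r=t}^T\gamma^{r-t}u_r$ given the state. We denote it by

- $U_t$ under the buyer's actual strategy;
- $W_t$ if he is truthful from round $t$ on;
- $V_t$ if he plays optimally from round $t$ on;
- $V_t^0$ if he rejects in round $t$ and plays optimally afterwards.

All four are at most $H$ and vanish for $t>T$, and $W_t\ge0$. An answer is *optimal* if it attains $V_t$ when followed by optimal play.

**Definition 1.** *A $0$-strategic buyer always gives an optimal answer. For $\epsilon>0$, an $\epsilon$-strategic buyer is truthful in states where $\gamma^{t-1}(V_t-W_t)\le\epsilon$ and gives an optimal answer in all other states. Ties are broken arbitrarily.*

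**Definition 2.** *A buyer is prudent if $U_t\ge W_t$ in every state.*

Definition 1 is that of Mohri and Muñoz Medina (2015), without their parameter $t_0$. That parameter is determined by the seller's algorithm. It makes the buyer truthful during an initial period that the algorithm ignores, and rescales $\epsilon$ accordingly. The algorithm of Section 5 reacts to the first answer, so it has no such period. The results of Section 4 hold for every $t_0$.

**Lemma 2.** *An $\epsilon$-strategic buyer has the following properties.*

*(a) He is prudent, and $\gamma^{t-1}(V_t-U_t)\le\epsilon$ in every state.*

*(b) He is truthful after round $S=\lceil H\log\max\{1,H/\epsilon\}\rceil$, where $S=\infty$ if $\epsilon=0$.*

*(c) He accepts whenever $\gamma^{t-1}(V_t-V_t^0)>\epsilon$.*

*Proof.* The case $\epsilon=0$ is immediate, so let $\epsilon>0$.

(a) We use backward induction. If $\gamma^{t-1}(V_t-W_t)\le\epsilon$, the answer is truthful. Then $U_t-W_t=\gamma\,\mathbb E[U_{t+1}-W_{t+1}]\ge0$, where the expectation is conditional on the state, and both claims follow. Otherwise the answer is optimal, and

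$$\gamma^{t-1}(V_t-U_t)=\gamma^t\,\mathbb E[V_{t+1}-U_{t+1}]\le\epsilon<\gamma^{t-1}(V_t-W_t).$$

(b) We have $\gamma^{t-1}(V_t-W_t)\le He^{-(t-1)/H}\le\epsilon$ for $t>S$.

(c) Suppose he rejects. Either this is optimal, and $V_t^0=V_t$, or it is the truthful answer in a state with $\gamma^{t-1}(V_t-W_t)\le\epsilon$, and then $V_t^0\ge W_t$. □

The proof of (a) also shows that an initial period of truthful answers preserves prudence. So prudent buyers include truthful ones, fully strategic ones, and $\epsilon$-strategic ones for all $\epsilon$ and $t_0$.

## 4 Regret Analysis

We measure lies by their cost $c_t=(v_t-p_t)_+-u_t$, with $c_t=0$ for $t>T$. The cost is $|v_t-p_t|$ when the buyer lies and $0$ otherwise. Hence, for every $\rho>0$,

$$\mathbb 1_{v_t>p_t+\rho}-c_t/\rho\;\le\; a_t\;\le\;\mathbb 1_{v_t>p_t-\rho}+c_t/\rho.\tag{2}$$

**Lemma 3.** *Suppose that the history before round $s$ determines the prices of rounds $s,\dots,s+n+d-1$, whatever the answers in those rounds. Conditionally on that history, a prudent buyer satisfies $\mathbb E\sum_{t=s}^{s+n-1}c_t\le He^{-d/H}$.*

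*Proof.* For $s\le r<s+n$, let $R_r=\sum_{t=r}^{s+n-1}\gamma^{t-r}c_t$. Compare the buyer's strategy with truthful play from round $r$. While the prices are fixed, he loses at least $R_r$. Afterwards he gains at most $H\gamma^{s+n+d-r}$. Prudence therefore gives $\mathbb E R_r\le H\gamma^{s+n+d-r}$. Comparing coefficients shows that

$$\sum_{t=s}^{s+n-1}c_t=R_s+(1-\gamma)\sum_{r=s+1}^{s+n-1}R_r.$$

The expectation of this sum is at most $H\gamma^d\big(\gamma^n+(1-\gamma)\sum_{i=1}^{n-1}\gamma^i\big)=H\gamma^{d+1}$. □

We now define the algorithm **Recenter**$(h,\theta)$. Its parameters are an integer $h\ge1$ and a price floor $\theta\in[0,1)$. Write $\langle j\rangle=\max\{1,|j|\}$ and set

$$x_0=1,\qquad n_m=2^mh,\qquad K_m=\min\{2^m,n_m^{1/4}\}.$$

Epoch $m=0,1,\dots$ lasts $8n_m$ rounds and has two parts.

1. *Testing.* For each integer $j$ with $x_m+j/K_m\in[\theta,1]$, in increasing order, offer that price $N_j=\lceil n_m\langle j\rangle^{-7/2}\rceil$ times. Let $x_{m+1}$ be a tested price with the highest average revenue.
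2. *Waiting.* Offer $x_m$ for the rest of the epoch and ignore the answers.

Since $\langle j\rangle\le K_m\le n_m^{1/4}$, we have $N_j\le2n_m\langle j\rangle^{-7/2}$. It follows that

$$\sum_jN_j\le7n_m,\qquad\sum_jj^2N_j\le11n_m.\tag{3}$$

In particular, waiting lasts at least $n_m$ rounds. Let $Y_m$ be the sum of $c_t$ over epoch $m$, and define

$$e_m=|x_m-p^*|,\qquad r_m=n_m\mathbb E[e_m^2],\qquad b_m=n_m/K_m^2.$$

**Proposition 1.** *Suppose $\theta\le p^*$ and $\mathbb EY_m\le n_m/K_m^8$. Then the regret of epoch $m$ is at most $C(r_m+b_m)$. If the epoch ends by round $T$, then $r_{m+1}\le r_m/2+Cb_m$.*

*Proof.* Write $n=n_m$, $K=K_m$ and $\rho=K^{-2}$. For $p\in[0,1]$,

$$pG(p+\rho)\ge f(\min\{p+\rho,1\})-\rho,\qquad pG(p-\rho)\le f(\max\{p-\rho,0\})+\rho.$$

Combining this with (1) gives

$$pG(p+\rho)\ge f^*-C_2(p-p^*)^2-C\rho,\qquad pG(p-\rho)\le f^*-C_1(p-p^*)^2+C\rho.\tag{4}$$

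By (2) and (4), the regret of a round $t$ in the epoch is at most

$$2C_2\,\mathbb E[e_m^2+(p_t-x_m)^2]+C\rho+K^2\,\mathbb Ec_t.$$

Summing over the epoch and using (3) proves the first claim.

For the second claim, condition on the history before the epoch, which fixes the schedule of tests. For a tested price $p=x_m+j/K$, consider the empirical frequencies of $\{v_t>p+\rho\}$ and $\{v_t>p-\rho\}$ over its $N_j$ tests. Let $\xi_j$ be the larger of their absolute deviations from their means.

Hoeffding's inequality gives $\mathbb P(\xi_j>y)\le4e^{-2N_jy^2}$ for $y\geq 0$. Integrating, $\mathbb E(\xi_j-y)_+\le3N_j^{-1/2}e^{-2N_jy^2}$. Set $\beta=C_1/14$ and $Z=\max_j(\xi_j-\beta j^2/K^2)_+$. Since $N_j\ge K^4\langle j\rangle^{-7/2}$,

$$\mathbb EZ\le\frac3{K^2}\sum_{j\in\mathbb Z}\langle j\rangle^{7/4}e^{-2\beta^2|j|^{1/2}}\le C\rho.$$

Also $1/(\rho N_j)\le K^6/n$. By (2) and (4), the average revenue $\widehat f(p)$ of every tested price therefore satisfies

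$$-C_2(p-p^*)^2-\beta(p-x_m)^2-X\;\le\;\widehat f(p)-f^*\;\le\;-C_1(p-p^*)^2+\beta(p-x_m)^2+X,$$

where $X=C\rho+Z+K^6Y_m/n$. Unconditionally, $\mathbb EX\le C\rho$.

Both $x_m$ and $p^*$ lie in $[\theta,1]$, so some tested price lies between them and within $1/K$ of $p^*$. Apply the lower bound to that price and the upper bound to $x_{m+1}$. This gives

$$C_1e_{m+1}^2\le C_2\rho+\beta e_m^2+\beta(e_m+e_{m+1})^2+2X\le C_2\rho+3\beta e_m^2+2\beta e_{m+1}^2+2X.$$

As $3\beta/(C_1-2\beta)=1/4$, we obtain $\mathbb Ee_{m+1}^2\le\frac14\mathbb Ee_m^2+C\rho$. Multiplying by $n_{m+1}=2n$ completes the proof. □

**Theorem 1.** *Let $\theta\le p^*$. Against a prudent buyer who is truthful after round $S\le\infty$, Recenter$(h,\theta)$ satisfies, for every $T$,*

$$\mathrm{Reg}_T\le C\Big(\sqrt T+h+\min\big\{H\log(2+H/h),\,S\big\}\Big).$$

*Proof.* Suppose that $\mathbb EY_m\le n_m/K_m^8$ for all $m\ge m_0$. The epochs before $m_0$ last at most $8n_{m_0}$ rounds in total. Summing the recursion of Proposition 1 over the epochs that start by round $T$ gives

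$$\sum_{m\ge m_0}r_m\le2n_{m_0}+C\sum_mb_m.$$

These epochs have $n_m\le\max\{h,T\}$, and $b_m\le\sqrt{n_m}+2^{-m}h$. Hence $\sum_mb_m\le C(\sqrt T+h)$, and

$$\mathrm{Reg}_T\le C(\sqrt T+h+n_{m_0}).$$

It remains to choose $m_0$. Testing is followed by at least $n_m$ rounds at a price fixed in advance. When waiting begins, all prices through the end of the next epoch are fixed. Applying Lemma 3 to each part gives $\mathbb EY_m\le2He^{-n_m/H}$.

Put $y=n_m/H$ and $z=H/h$. Since $K_m\le2^m=yz$, the required condition holds if $2y^7z^8\le e^y$. This is true for all $y\ge100\log(2+z)$. We may thus take $n_{m_0}\le h+200H\log(2+H/h)$.

Alternatively, epoch $m$ starts after $8(n_m-h)$ rounds, and $Y_m=0$ if this number is at least $S$. We may thus take $n_{m_0}\le2h+S$. □

Theorem 1 already improves on earlier bounds. With $\theta=0$ and $h=\lceil H_0\rceil$, it gives $O(\sqrt T+H_0)$, free of logarithms and of $\epsilon$. With $h=1$, it gives $O(\sqrt T+H\log(2+H))$ for a seller who knows nothing about $\gamma$. In that setting, the guarantee of Haghtalab et al. (2022) depends multiplicatively on $H$.

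## 5 Pricing strategy with a deposit

Our main algorithm, **Deposit**$(\Lambda)$, has one integer parameter $\Lambda\ge2$. It sets $\theta=\Lambda^{-1/4}$ and runs the following stages until the game ends.

1. *Deposit.* Offer price $1$ until the first rejection. Let $\tau$ be the round of that rejection, and set $h=\Lambda\tau$.
2. *Refund.* Offer price $0$ for $h$ rounds.
3. *Estimation.* Offer the prices $\max\{\theta,i/h\}$ for $i=1,\dots,h$, and let $\widehat\mu$ be the fraction accepted. Then offer price $1$ for $\Lambda h$ rounds.
4. *Subscription.* Offer $q=\max\{\theta,\widehat\mu-4\theta\}$ for $\Lambda^3h$ rounds or until the first rejection, whichever comes first. After a rejection, offer price $1$ for $\Lambda h$ rounds.
5. *Learning.* Run Recenter$(h,\theta)$.

If Stage 1 never ends, we set $\tau=T$ in the analysis.

Each payment in Stage 1 buys $\Lambda$ free items, so a patient buyer keeps paying until the refund covers his horizon. This supplies the parameter $h\ge H$ that Recenter needs. The seller spends $O(\Lambda^2H)$ along the way, and the subscription earns $\Omega(\Lambda^3H)$ above the benchmark.

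We assume throughout that $\Lambda\ge\Lambda_0$, where $\Lambda_0\ge36$ is a sufficiently large integer constant. In particular,

$$\theta\le e^{-6}\kappa/4,\qquad\Lambda\ge12/\kappa.\tag{5}$$

**Proposition 2.** *Against a prudent buyer who is truthful after round $S\le\infty$, we have $\mathbb E\tau\le2H/\kappa$ and*

$$\mathrm{Reg}_T\le C\Big(\sqrt T+\Lambda^4H+\min\{H\log(2+H),S\}\Big).$$

*Proof.* The event $\{\tau\ge t\}$ is determined before round $t$, and $U_{t+1}\ge0$ by prudence. Hence $\mathbb E[\mathbb 1_{\tau\ge t}(U_t-U_{t+1})]\le\mathbb E[\mathbb 1_{\tau\ge t}u_t]$. Also $u_t=v_t-1$ in every round of Stage 1 except possibly the last. Summing over $t$,

$$-H\le\mathbb E[U_1-U_{\tau+1}]\le\mathbb E\sum_{t\le\tau}u_t\le1+\mathbb E\sum_{t\le\tau}(v_t-1)=1-(1-\mu)\,\mathbb E\tau.$$

Lemma 1 gives the first claim.

Stages 1–4 contain at most $\tau+1+2h+2\Lambda h\le4\Lambda h$ rounds other than accepted offers of $q$. They therefore last at most $2\Lambda^4\tau$ rounds. Conditionally on the history before Stage 5, the buyer is prudent in the remaining game, and $\theta\le p^*$ by (5). Theorem 1 thus applies to Stage 5, which proves the second claim. □

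The next three propositions concern an $\epsilon$-strategic buyer for whom

$$H\ge\max\{\Lambda^3,\ \epsilon e^{5\Lambda^3}\}\qquad\text{and}\qquad T\ge2\Lambda^3H.\tag{6}$$

In this case $\theta^2H\ge2$, and $\gamma^i\ge e^{-2i/H}$ for all $i\geq 0$. For $t\le2\Lambda^3H$, it follows that $\gamma^{t-1}\theta^2H>e^{-5\Lambda^3}H\ge\epsilon$. By Lemma 2(c),

$$\text{the buyer accepts whenever }\ t\le2\Lambda^3H\ \text{ and }\ V_t-V_t^0\ge\theta^2H.\tag{7}$$

**Proposition 3.** *Under (6), $h\ge H$ almost surely.*

*Proof.* It suffices to show that the buyer accepts in any round $t$ of Stage 1 with $\Lambda t<H$. Let $F=v_t+\mu\sum_{i=1}^{T-t}\gamma^i$ be the value of receiving all remaining items for free.

If he rejects, the refund lasts $\Lambda t<H$ rounds and every later price is at least $\theta$. At such a price his surplus is at most $(v-\theta)_+\le(1-\theta)v$. Since $T-t\ge3H$,

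$$V_t^0\le F-\theta\mu\sum_{H\le i\le3H}\gamma^i\le F-e^{-6}\kappa\theta H\le F-4\theta^2H.$$

He could instead accept $k=\lceil\theta^2H\rceil$ offers, reject the next, take the whole refund, and reject everything afterwards. The refund would last at least $\Lambda k\ge\sqrt\Lambda H$ rounds, or until the game ends. Using $e^{-\sqrt\Lambda}\le\theta^2$,

$$V_t\ge F-(k+1)-He^{-\sqrt\Lambda}\ge F-3\theta^2H.$$

By (7), he accepts. □

**Proposition 4.** *Assume (6). Condition on any history through Stage 2 for which Stage 3 ends by round $T$. With probability at least $1-\Lambda^{-2}$,*

$$f^*+\kappa/2\le q\le\mu-\theta.\tag{8}$$

*Proof.* Index the first $h$ rounds of Stage 3 by $i$, and let $Y$ be the total cost of lies in them. Inequality (2) with $\rho=\theta$ gives

$$\frac1h\sum_i\mathbb 1_{v_i>i/h+2\theta}-\frac Y{h\theta}\;\le\;\widehat\mu\;\le\;\frac1h\sum_i\mathbb 1_{v_i>i/h-\theta}+\frac Y{h\theta}.$$

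The left average has mean at least $\mu-2\theta-1/h\ge\mu-3\theta$. The right average has mean at most $\mu+\theta$. By Chebyshev's inequality, each deviates from its mean by more than $\theta$ with probability at most $1/(4h\theta^2)$.

Lemma 3 and $h\ge H$ give $\mathbb EY\le he^{-\Lambda}$. Hence $Y/(h\theta)>\theta$ with probability at most $e^{-\Lambda}/\theta^2$.

Since $h\ge\Lambda^3$, the three probabilities sum to at most $\frac12\Lambda^{-5/2}+\sqrt\Lambda e^{-\Lambda}\le\Lambda^{-2}$. Outside these events, $\mu-9\theta\le\widehat\mu-4\theta\le\mu-\theta$. Finally, Lemma 1 and (5) give $\mu-9\theta\ge f^*+\kappa/2\ge\theta$. □

**Proposition 5.** *Under (6), with probability at least $1/4$, inequality (8) holds and the buyer accepts at least $M=\lfloor\Lambda^3H/2\rfloor$ offers of $q$ in Stage 4.*

*Proof.* By Proposition 2 and Markov's inequality, $\tau\le4H/\kappa$ with probability at least $1/2$. Stages 1–3 then last at most $3\Lambda^2\tau\le\Lambda^3H$ rounds. By Proposition 4, this event and (8) hold together with probability at least $1/4$. Assume that they do.

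Let $t$ be one of the first $M$ rounds of Stage 4, with no rejection so far in that stage. Then $t\le\frac32\Lambda^3H$. Since $h\ge H$, at least $\lceil H\rceil$ further rounds remain, both in the subscription and in the game. The buyer can accept now and in those $\lceil H\rceil$ rounds, and reject thereafter. Hence

$$V_t\ge-1+(\mu-q)\sum_{i=1}^{\lceil H\rceil}\gamma^i\ge-1+e^{-4}\theta H\ge2\theta^2H.$$

A rejection is followed by $\Lambda h$ rounds at price $1$, which yield no positive surplus. So $V_t^0\le He^{-\Lambda}\le\theta^2H$. By (7), he accepts. □

**Theorem 2.** *There are constants $\Lambda_0$ and $C$ such that the following holds for all $\Lambda\ge\Lambda_0$, $\gamma\in[0,1)$, $\epsilon\ge0$ and $T\ge2\Lambda^3H$. Against any $\epsilon$-strategic buyer with $\mathcal D\in\mathcal Q(C_1,C_2)$, Deposit$(\Lambda)$ satisfies*

$$\mathrm{Reg}_T\le C\sqrt T+\Lambda^8+\epsilon\, e^{6\Lambda^3}.$$

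*Proof.* Suppose first that (6) holds. We divide the rounds into four groups.

- Rounds of Stages 1–4 other than accepted offers of $q$ contribute at most $4\Lambda\,\mathbb Eh$.
- Accepted offers of $q$ when (8) fails contribute at most $\Lambda^{-2}\Lambda^3\,\mathbb Eh$, by Proposition 4.
- Accepted offers of $q$ when (8) holds contribute at most $-\kappa/2$ each. By Proposition 5, their expected total is at most $-\kappa M/8\le-\kappa\Lambda^3H/32$.
- Stage 5 contributes at most $C(\sqrt T+\mathbb Eh)$, by Theorem 1 and Proposition 3.

Proposition 2 gives $\mathbb Eh\le2\Lambda H/\kappa$. For $\Lambda_0$ large enough, we conclude that

$$\mathrm{Reg}_T\le C\sqrt T+\big(C-\kappa\Lambda/32\big)\Lambda^2H\le C\sqrt T.$$

Suppose now that (6) fails. If $H<\Lambda^3$, Proposition 2 bounds the regret by $C\sqrt T+C\Lambda^7$. If $H<\epsilon e^{5\Lambda^3}$, Lemma 2(b) gives $S\le1+5\Lambda^3H$. Proposition 2 then bounds the regret by $C\sqrt T+C\Lambda^4\epsilon e^{5\Lambda^3}$. Both bounds imply the claim for $\Lambda_0$ large enough. □

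A seller who knows $C_1$ and $C_2$ can take $\Lambda=\Lambda_0$, and then needs no knowledge of $T$, $\gamma$ or $\epsilon$. A seller who knows only $T$ and $\gamma_0$ can use the following choice.

**Corollary 1.** *Let $\Lambda=\max\{2,\lfloor\min\{T/H_0,\log T\}^{1/4}\rfloor\}$. There are constants $C_0$ and $C$ such that, if $\gamma\le\gamma_0$, $0\le\epsilon\le T^{1/3}$ and $T\ge C_0H_0$, the regret of Deposit$(\Lambda)$ against any $\epsilon$-strategic buyer satisfies*

$$\mathrm{Reg}_T\le C\sqrt T.$$

*Proof.* Take $C_0=\exp(\Lambda_0^4)$, so that $\Lambda\ge\Lambda_0\ge36$. Then $2\Lambda^3H\le\Lambda^4H_0\le T$, and Theorem 2 applies. Moreover, $\Lambda^8\le\log^2T\le3\sqrt T$ and $e^{6\Lambda^3}\le T^{6/\Lambda}\le T^{1/6}$. □

Compared with Theorem 1 of Mohri and Muñoz Medina (2015), the first term loses its factor $\sqrt{\log T}$ and the second term is gone. If the buyer turns out to be merely prudent, Proposition 2 shows that the same algorithm still has regret $O(\sqrt T+H\log T)$.

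## 6 Lower bounds

The following bounds hold for all seller algorithms, including randomized ones that know $T$, $\gamma$ and $\epsilon$. Part (a) adapts the imitation argument of Amin et al. (2013) to non-degenerate revenue curves and $\epsilon$-strategic buyers. The rate in part (b) is due to Kleinberg and Leighton (2003). Both parts are proved in the appendix.

**Theorem 3.** *(a) For each $\eta\in(0,1/100]$, there are two distributions whose revenue curves are continuous and have a unique maximizer, at which $f''<0$, with the following property. Suppose*

$$H\le T,\qquad\epsilon\le H/10,\qquad\min\{T/H,\ 2+\log(H/\epsilon)\}\le\frac1{20\eta}.$$

*Then every algorithm has regret at least $H/20$ against an $\epsilon$-strategic buyer with one of the two distributions.*

*(b) Every algorithm has regret $\Omega(\sqrt T)$ against a truthful buyer with some continuous distribution in $\mathcal Q(1/2,3)$.*

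**Corollary 2.** *Fix $C_1$ small enough and $C_2$ large enough, and consider the minimax regret over $\mathcal D\in\mathcal Q(C_1,C_2)$ and $\gamma\in[0,\gamma_0]$. Against $\epsilon$-strategic buyers with $0\le\epsilon\le\min\{T,H_0\}/10$, it is*

$$\Theta(T)\quad\text{if }T\le H_0,\qquad\qquad\Theta(\sqrt T+\epsilon)\quad\text{if }T\ge2\Lambda_0^3H_0.$$

*Against prudent buyers, it is $\Theta(\sqrt T+\min\{T,H_0\})$ for all $T$ and $\gamma_0$.*

*Proof.* The upper bounds follow from Theorems 1 and 2 and from $\mathrm{Reg}_T\le T$. Theorem 3(b) gives the term $\sqrt T$, since a buyer with $\gamma=0$ and a continuous distribution is almost surely truthful.

For the other terms, apply Theorem 3(a) with $\eta=1/100$. In the first case, take $H=T$. In the second, we may assume $\epsilon\ge1$ and take $H=10\epsilon$. For prudent buyers, take $H=\min\{T,H_0\}$ and $\epsilon=H/10$, and use Lemma 2(a). □

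Theorem 3(a) also shows that the constants must depend on the class. For small $\eta$, a loss of order $H$ persists up to $T=H/(20\eta)$. Moreover, the coefficient of $\epsilon$ must be exponential in $1/\eta$.

## 7 Conclusion

When the revenue curve has a non-degenerate maximum, the discount factor of a strategic buyer determines how long the interaction must last, but beyond that length it does not affect the order of the regret. This answers the question of Mohri and Muñoz Medina (2015). An additive term of order $1/(1-\gamma)$ is necessary and sufficient for buyers who are only known to be prudent.

Our constants are very large, and we have not tried to optimize them. We have located the transition from linear to $\sqrt T$ regret only up to a constant factor. The deposit and the subscription also require the freedom to choose prices in $[0,1]$, so our main result does not cover a prescribed finite set of prices.

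## A Proof of Theorem 3

**Part (a).** For $b\in\{1/2,1\}$, let $\mathcal D_b$ be supported on $[b-\eta,b]$, with $G(p)=1-(p-b+\eta)^2/\eta^2$ there. Then $f(p)=p$ below this interval and $f(p)=0$ above it. Inside it $f''<0$, and $f'(b-\eta)=1$ while $f(b)=0$. So $f$ has a unique maximizer, which lies in the interior of the interval, and $f^*\ge b-\eta$.

Since $v_t\le b$, the regret of round $t$ satisfies

$$g_t=f^*-\mathbb E[a_tv_t]+\mathbb Eu_t\ge b(1-\mathbb Ea_t)+\mathbb Eu_t-\eta.$$

Let $S$ be as in Lemma 2(b), let $S'=\min\{S,T\}\ge1$, and set $\omega_t=\gamma^{(t-S')_+}\in[\gamma^{t-1},1]$. After round $S'$ the buyer is truthful, so $g_t\ge0$ there. Hence $\mathrm{Reg}_T\ge\sum_t\omega_tg_t$.

The hypothesis gives $\sum_t\omega_t\le\min\{T,S+H\}\le H/(20\eta)$. Comparing coefficients and using $U_r\ge0$,

$$\sum_t\omega_t\,\mathbb Eu_t=\mathbb EU_1+(1-\gamma)\sum_{r=2}^{S'}\mathbb EU_r\ge\mathbb EU_1.$$

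Let $\Gamma=\sum_{t\le T}\gamma^{t-1}\ge(1-1/e)H$, and let $A_b=\sum_t\gamma^{t-1}\mathbb Ea_t\le\Gamma$ under $\mathcal D_b$. Marking the distribution by a superscript, we have shown that

$$\mathrm{Reg}_T^{(b)}\ge b(\Gamma-A_b)+\mathbb EU_1^{(b)}-H/20.\tag{9}$$

The buyer with distribution $\mathcal D_1$ can run the other buyer's strategy on the valuations $v_t-1/2$. This produces the same law of prices and answers, and earns him $\mathbb EU_1^{(1/2)}+A_{1/2}/2\ge A_{1/2}/2$. By Lemma 2(a), $\mathbb EU_1^{(1)}\ge A_{1/2}/2-\epsilon$. Adding the two instances of (9) gives

$$\mathrm{Reg}_T^{(1/2)}+\mathrm{Reg}_T^{(1)}\ge\Gamma/2-\epsilon-H/10\ge H/10.$$

**Part (b).** We use a two-point argument with an uninformative price, as in Broder and Rusmevichientong (2012). Let $\delta=T^{-1/4}$ and $y=p-1/2$, and define

$$G_0(p)=1-p,\qquad G_1(p)=(1-p)(1+\delta py).$$

Both decrease continuously from $1$ to $0$. Their revenue curves satisfy $f_0''=-2$ and $f_1''=-2+\delta(\frac12-3y-12y^2)\in[-6,-1]$. Both distributions therefore lie in $\mathcal Q(1/2,3)$. The first has optimal price $1/2$. Since $f_1'(1/2)=\delta/8$, the second has optimal price at least $1/2+\delta/48$.

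We have $G_1\ge(1-p)/2$ and $1-G_1\ge p/2$. The relative entropy of the answer to price $p$ under $G_0$, with respect to that under $G_1$, is thus at most

$$\frac{(G_0-G_1)^2}{G_1(1-G_1)}\le\delta^2y^2$$

for $0<p<1$, and it is zero at the endpoints. The regret of price $p$ under $G_0$ is exactly $y^2$. By the chain rule, the relative entropy between the two laws of the seller's observations is at most $\delta^2$ times the regret under $G_0$.

If that regret exceeds $\sqrt T/2$, we are done. Otherwise, Pinsker's inequality bounds the total variation distance by $1/2$. Then, for every $t$,

$$\mathbb P_0(p_t>1/2+\delta/96)+\mathbb P_1(p_t\le1/2+\delta/96)\ge1/2.$$

Each of these events entails regret at least $\frac12(\delta/96)^2$ under the corresponding distribution. The two regrets therefore sum to at least $\sqrt T/192^2$. □
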